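# Locally Private Online Convex Optimization with Privacy Expiration: An Additive Cost and Nearly Tight Regret Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Privacy expiration protects each data point for only $W$ rounds. It was brought to online convex optimization in the hope of recovering the nonprivate regret. We determine what it achieves in the local model, where fresh data must also be hidden from the learner. We study expected regret on oblivious Lipschitz losses in dimension $d$, with privacy parameter $\epsilon\le1$ and no smoothness assumption. Permanent local privacy multiplies the $\ln T$ regret for strongly convex losses by $d/\epsilon^2$, and waiting for data to expire multiplies it by $W$. We show that with expiration the cost becomes additive. Let $M$ and $N$ be the smaller and the larger of $W$ and $d/\epsilon^2$. Under concentrated privacy, the minimax regret of interactive protocols is $\Theta(\ln T+M\ln(1+\min\{T,N\}/M))$ for strongly convex losses. For convex losses it is $\min\{T,\sqrt T+\sqrt{M\min\{T,N\}}\}$, up to a factor $O(\sqrt{\ln(eMN)})$. Pure privacy is obtained at a further logarithmic cost that does not depend on $T$. The protocol uses the users' privacy noise as the thermal noise of a Langevin process.**

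***Index Terms*—Online Convex Optimization, Local Differential Privacy, Privacy Expiration, Minimax Regret, Langevin Dynamics**

## I. Introduction

Locations, clicks and sensor readings are most sensitive while they are recent, which is also when an online learner needs them. Bolot et al. [1] modeled this by letting differential privacy expire after a window of $W$ rounds, and Andersson et al. [2] studied gradual expiration for counting. Lou and Cheung [3] carried the idea to constrained online convex optimization (COCO), asking whether it lets a private learner match the nonprivate regret. For strongly convex losses they improved the dependence on $T$ in [4], [5] to $\ln T$. The coefficient of $\ln T$ in their bounds still grows with $d$, $1/\epsilon$ and $W$, and they gave no lower bound.

These works assume a trusted curator. For oblivious convex losses, later results show that a curator can do well without any expiration. Privacy costs only a lower-order term for linear losses [6] and for Lipschitz convex losses [7], [8], and the optimal rate in each fixed dimension is known up to logarithms [9].

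The local model is different. There, users randomize their own data, and permanent privacy multiplies the regret by a power of $d/\epsilon^2$ even on i.i.d. data [10], [11]. With expiration the learner could instead wait for each point to expire. This is learning with delay, which multiplies the regret by a power of $W$ [12]. Noisy reports can serve as hints about delayed gradients, but in the bounds of [13] the hint error still enters the coefficient of $\sqrt T$. To our knowledge, no previous locally private method avoids both penalties for general convex losses.

**Contributions.**

1. We determine the minimax regret for strongly convex losses under concentrated window local privacy, up to absolute constants, for all $T\ge2$, $W$, $d$ and $\epsilon\le1$ (Theorems 1 and 3).
2. We determine it for convex losses up to the square root of a logarithm (Theorems 2 and 3). In both cases the cost of privacy is additive and bounded independently of $T$.
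3. We extend the upper bounds to pure privacy with a logarithmic loss.

The results concern expected regret on loss sequences fixed in advance. The lower bounds allow arbitrary interaction. Our protocol exchanges many messages with each user and, unlike the main algorithm of [3], is not projection-free.

Several ingredients come from earlier work. Langevin noise has been used for privacy offline [14], and Gibbs distributions for central privacy online [7]. The Wasserstein analysis of a Langevin step is due to Durmus, Majewski and Miasojedow [15], and related inequalities appear in online learning over measures [16], [17]. The step specific to our setting is a maximum principle, inequality (7), which bounds the regret without requiring the process to be near equilibrium. Lemma 2 is in the spirit of the conversion from approximate to pure local privacy in [18]. Lemma 4 follows the transcript factorization and orthogonality arguments of [11], [19], [20].

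## II. Background

### A. Problem Setup

Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with diameter $D$ and Euclidean projection $\Pi$. We translate it so that $0\in\mathcal C$. User $t$ holds a loss $f_t:\mathcal C\to\mathbb R$ that is $L$-Lipschitz and $\mu$-strongly convex, where $\mu=0$ means convex. If $\mu>0$, these conditions force $D\le2L/\mu$. The losses are fixed before the protocol starts.

In round $t$ the server may exchange messages with users $1,\dots,t-1$. It then plays $x_t\in\mathcal C$, after which it may exchange messages with users $1,\dots,t$. A user's messages depend only on her loss, her private coins and the transcript so far. The transcript includes the server's coins, so it determines the plays. This is the fully interactive local model [19].

*Definition 1:* (Regret)
$$Regret(T)=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal C}\sum_{t=1}^Tf_t(u).$$

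### B. Local Privacy and Privacy Expiration

*Definition 2:* (Window Local Privacy) Take two loss sequences that differ only in $f_t$. Let $P,P'$ be the corresponding laws of the transcript through the end of round $t+W$. A protocol is *pure $(\epsilon,W)$-private* if always $P\le e^\epsilon P'$. It is *concentrated $(\epsilon,W)$-private* if the Rényi divergences always satisfy $D_\alpha(P\|P')\le\alpha\epsilon^2/2$ for all $\alpha>1$.

From round $t+W+1$ on, user $t$ may disclose her loss. The case $W\ge T$ is ordinary local privacy.

Pure privacy implies concentrated privacy, which implies $(\epsilon^2/2+\epsilon\sqrt{2\ln(1/\delta)},\delta)$-privacy for every $\delta\in(0,1)$ [21]. Since the transcript determines the plays, Definition 2 implies the corresponding window privacy of [3].

Throughout, $T\ge2$, $W\ge1$, $0<\epsilon\le1$, $\ln_+=\max\{\ln,0\}$, and
$$M=\min\{W,d/\epsilon^2\},\qquad N=\max\{W,d/\epsilon^2\},\qquad\Gamma=MN=dW/\epsilon^2 .$$

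### C. Two Baselines

*Noisy descent* runs projected gradient descent on one unbiased private gradient from each user (Proposition A2). *Waiting* uses only expired losses. For convex losses it interleaves $W+1$ copies of gradient descent [12], and for strongly convex losses it plays the minimizer of the expired losses. Both baselines are pure $(\epsilon,W)$-private. On convex losses the better one has regret $O(LD\sqrt{MT})$.

**TABLE I.** Orders of regret for $T\ge N$, in units of $L^2/\mu$ and $LD$.

| Method | Privacy | Strongly convex | Convex |
|---|---|---|---|
| Lou and Cheung [3] | curator, window, pure | $d\log^{1.5}W\ln T/\epsilon$ | – |
| Noisy descent | local, permanent, pure | $(d/\epsilon^2)\ln T$ | $\sqrt{dT}/\epsilon$ |
| Waiting | local, window, pure | $W\ln T$ | $\sqrt{WT}$ |
| This paper | local, window, concentrated | $\ln T+M\ln(1+\frac NM)$ | $\sqrt T+\sqrt{\Gamma\ln(e\Gamma)}$ |
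| This paper | local, window, pure | previous row $+\,M\ln\ln(eN)$ | $\sqrt T+\sqrt\Gamma\ln(e\Gamma)$ |
| Lower bound | local, window, either | $\ln T+M\ln(1+\frac NM)$ | $\sqrt T+\sqrt\Gamma$ |

## III. Proposed Method

We first build a mechanism for one epoch of rounds, then chain epochs for each class of losses, and finally give the lower bounds. All proofs are in the Appendix.

### A. A Mini-example

For linear losses the server can add the exact expired gradients to noisy versions of the last $W$. The error has norm about $L\sqrt\Gamma$ and can be given the same law in every round. As in [6], it then acts as a single perturbation and is paid for only once.

This reasoning fails for $f_t(x)=\|x\|$. Any displacement from the origin is paid for in every round, even if it has mean zero. Moreover, the gradients now depend on the noisy points at which they were requested.

We therefore let all past losses pull the iterate back, at rate $1/W$. Together with the privacy noise, this pull forms a Langevin process at some temperature $\tau$. In the example, $t$ accumulated losses hold the iterate at distance about $\tau d/t$ from the origin, so the total cost is logarithmic. Lemma 3 proves a bound of this kind for every loss sequence.

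### B. Window Langevin Mechanism

Let $G=L+\mu D$. Each user extends her loss to $\mathbb R^d$ by
$$h_t(x)=\min_{y\in\mathcal C}\Big[f_t(y)-\tfrac\mu2\|y\|^2+G\|x-y\|\Big],\qquad\bar f_t=h_t+\tfrac\mu2\|\cdot\|^2 .$$
Then $h_t$ is convex and $G$-Lipschitz, and $\bar f_t=f_t$ on $\mathcal C$. Projection does not increase distances to points of $\mathcal C$, so $\bar f_t(x)\ge f_t(\Pi x)$. We write $\nabla h_t$ for the subgradient of least norm.

An epoch has $n$ rounds, relabeled $1,\dots,n$, a starting point $c\in\mathcal C$, and a weight $\lambda>0$ with $\mu n\le\lambda$. Each round consists of $m$ steps. Set
$$a=\frac1{mW},\qquad\tau=\frac{32G^2W}{\epsilon^2\lambda},\qquad\lambda_k=\lambda+\frac{\mu k}m,\qquad U_0=\frac\lambda2\|\cdot-c\|^2 .$$
For step $k=(t-1)m+j$ with $1\le j\le m$, define
$$U_k=U_{k-1}+\bar f_t/m,\qquad\phi_k=\bar f_t/m+aU_{k-1}.$$
The step is
$$X_k=X_{k-1}-\frac{\nabla\phi_k(X_{k-1})}{\lambda_k}+\mathcal N\Big(0,\frac{2a\tau}{\lambda_k}I\Big).\tag{1}$$

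The function $\phi_k$ is a quadratic known to the server plus
$$b_kh_t+a\sum_{i<t}h_i,\qquad b_k=\frac{1+a(j-1)}m\le\frac2m .\tag{2}$$
To execute (1), each user $i\le t$ of the epoch reports $\nabla h_i(X_{k-1})+\mathcal N(0,\sigma_{t-i}^2I)$, where
$$\sigma_0^2=\frac{8G^2m}{\epsilon^2},\qquad\sigma_s^2=\frac{16G^2mW}{\epsilon^2}\ \ (1\le s\le W),\qquad\sigma_s^2=\frac{16G^2mW^2}{n\epsilon^2}\ \ (s>W).$$
The server combines the reports with the weights in (2). The resulting noise has variance per coordinate at most
$$(32+16+16)\frac{G^2}{m\epsilon^2}=2a\tau\lambda\le2a\tau\lambda_k .$$
By adding independent Gaussian noise, the server therefore realizes (1) exactly. An expired user may also disclose her loss and let the server simulate her reports.

---
**Algorithm 1** Window Langevin Mechanism

**Input:** $c,\lambda,n,m,W,\epsilon$.

1. Draw $X_0\sim\mathcal N(c,(\tau/\lambda)I)$.
2. For $t=1,\dots,n$:
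   - *Rehearse.* Draw $j$ uniformly from $\{0,\dots,m-1\}$. Starting from a copy of $X_{(t-1)m}$, execute the first $j$ steps of round $t$ with the term $b_kh_t$ deleted.
   - *Play* the projection of the resulting point as $x_t$, and discard the copy.
   - *Update.* Starting from $X_{(t-1)m}$, execute the $m$ steps (1) of round $t$ with fresh reports.
3. Return $c'=\Pi X_{nm}$.

---

**Privacy Guarantee:**

*Lemma 1:* Algorithm 1 is concentrated $(\epsilon,W)$-private. Its entire transcript is concentrated private with parameter $\epsilon(1+n/W)$.

*Lemma 2:* Let $0<\beta\le1$, and run Algorithm 1 with $\epsilon_0=\epsilon/\sqrt{128\ln(2/\beta)}$ in place of $\epsilon$. The reports can be modified so that the protocol is pure $(\epsilon,W)$-private and the law of the transcript changes by at most $n\beta$ in total variation.

**Regret Analysis:**

*Lemma 3:* Let $m$ be large enough in terms of $n,d,W,\epsilon,L,\mu,D,\lambda$. Then for all losses and all $c,u\in\mathcal C$,
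$$\mathbb E\Big[\sum_{t=1}^n\big(f_t(x_t)-f_t(u)\big)+\frac{\lambda+\mu n}2\|c'-u\|^2\Big]\le\frac\lambda2\|c-u\|^2+\frac{2LGn}\lambda+\frac{32G^2\Gamma}\lambda\Big(5+\ln_+\frac n{\sqrt\Gamma}\Big).\tag{3}$$

Apart from its last term, (3) has the form of the usual guarantee for nonprivate gradient descent. The last term grows only logarithmically in $n$, whereas the corresponding term for noisy descent grows linearly.

### C. Strongly Convex Losses

Run the better baseline for $n_0=\lceil N\rceil$ rounds. Then, for $n=n_0,2n_0,4n_0,\dots$, run Algorithm 1 on rounds $n+1,\dots,2n$ with $\lambda=\mu n$. Each epoch starts from the point returned by the preceding phase. A user takes part in only one phase, so privacy follows from that of the baselines and Lemma 1.

*Theorem 1:* Let $\mu>0$. On every $\mathcal C$ there is a concentrated $(\epsilon,W)$-private protocol with
$$Regret(T)=O\Big(\frac{L^2}\mu\Big[\ln T+M\ln\Big(1+\frac{\min\{T,N\}}M\Big)\Big]\Big).$$
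A pure $(\epsilon,W)$-private protocol achieves the same bound with $M\ln\ln(eN)$ added inside the square brackets.

**Discussion:** The coefficient of $\ln T$ does not depend on $d$, $\epsilon$ or $W$. The learner pays the smaller of the two baseline penalties, and stops paying at the time given by the larger. For $W=d/\epsilon^2$ the regret has order $\ln T+W$, while both baselines give order $W\ln T$ at long horizons.

### D. Convex Losses

Chain epochs of length $n=\lceil\Gamma\ln(e\Gamma)\rceil$, all with $\lambda=(L/D)\sqrt{T+n}$. If $T\le N\ln(e\Gamma)$, use the better baseline instead.

*Theorem 2:* Let $\mu=0$. On every $\mathcal C$ there is a concentrated $(\epsilon,W)$-private protocol with
$$Regret(T)=O\Big(LD\min\Big\{T,\ \sqrt T+\sqrt{M\min\{T,N\ln(e\Gamma)\}}\Big\}\Big).$$
A pure $(\epsilon,W)$-private protocol achieves the same bound with $\ln^2(e\Gamma)$ in place of $\ln(e\Gamma)$.

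**Discussion:** The gain over the baselines is polynomial. For $\epsilon=1$, $W=d$ and $T=d^2$, they give order $d^{3/2}$, while Theorem 2 gives $d\sqrt{\ln d}$.

The chained epochs never require a loss to be disclosed. By Lemma 1, a user's lifetime privacy parameter is $O(d\ln(e\Gamma)/\epsilon)$, which is large but independent of $T$ and only logarithmic in $W$.

This also covers a concentrated, local version of gradual expiration [2]. Suppose the parameter allowed at age $s$ is $\epsilon g(s)$, where $g\ge1$ is nondecreasing and $g(s)/\ln s\to\infty$. Choose $W$ so that $\epsilon g(W)$ exceeds the lifetime parameter. The regret is then $O(LD\sqrt T)$, with an absolute constant, for all $T\ge\Gamma\ln(e\Gamma)$.

### E. Lower Bounds

For $v\in\{\pm1\}^d$ and $0\le\theta\le1/2$, let $Q_v$ be the product distribution on $\{\pm1\}^d$ with mean $\theta v$.

*Lemma 4:* Let $v$ be uniform. Suppose the losses of $s$ users are determined by independent samples from $Q_v$, and all other losses are fixed. If a transcript $\pi$ is concentrated private with parameter $\epsilon$ for each of these $s$ users, then
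$$\mathbb E\|\mathbb E[v\mid\pi]\|^2\le11s\theta^2\epsilon^2 .$$

Let $n$ be a power of two, and let $w$ be the largest power of two not exceeding $\min\{W,n\}$. A *segment* consists of $n$ rounds divided into blocks of length $w$. Each block draws its own uniform $v$. Each round $t$ of the block then independently draws $z_t\sim Q_v$, and its loss is a fixed function of the unit vector $g_t=z_t/\sqrt d$.

A *plain* segment has $\theta=0$. A *biased* segment has $\theta^2=\min\{1/4,\ d/(100\epsilon^2n)\}$. Put $V=\theta^2w$. For a biased segment,
$$\tfrac1{200}\min\{n,M,\Gamma/n\}\le V\le\tfrac14\min\{n,M\}.\tag{4}$$

*Lemma 5:* Let $S=\sum_tg_t$ be the sum over a segment. Let $\bar g_t$ be the conditional mean of $g_t$ given the earlier blocks' data and the transcript up to the play $x_t$. For every concentrated $(\epsilon,W)$-private protocol,
$$\mathbb E\|\bar g_t\|^2\le\frac V{9n},\qquad\mathbb E\|S\|\ge\sqrt{nV/2},\qquad n\max\{1,V\}\le\mathbb E\|S\|^2\le n(1+V).$$
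For a plain segment, also $\mathbb E\|S\|\ge\sqrt{n/2}$.

*Theorem 3:* The following hold for every concentrated, and hence every pure, $(\epsilon,W)$-private protocol.

(a) On the ball of radius $L/(3\mu)$, some sequence of $L$-Lipschitz, $\mu$-strongly convex quadratics has
$$Regret(T)=\Omega\Big(\frac{L^2}\mu\Big[\ln T+M\ln\Big(1+\frac{\min\{T,N\}}M\Big)\Big]\Big).$$

(b) On the ball of diameter $D$, some sequence of $L$-Lipschitz linear losses has
$$Regret(T)=\Omega\Big(LD\min\Big\{T,\ \sqrt T+\sqrt{M\min\{T,N\}}\Big\}\Big).$$

## IV. Conclusion

For oblivious Lipschitz convex losses, expiration turns the multiplicative cost of local privacy into an additive cost that is bounded independently of the horizon. Under concentrated privacy our bounds match up to constants for strongly convex losses, and up to $O(\sqrt{\ln(e\Gamma)})$ for convex losses. It remains open to close the logarithmic gaps, to treat adaptive adversaries, and to reach these rates with one message per user or one linear optimization per round.

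## Appendix

### A. Tools

Write $\mathcal W$ for the 2-Wasserstein distance, $\nu(f)$ for the integral of $f$, and $H(\nu)=\int\nu\ln\nu$ for the negative differential entropy. Call a distribution *admissible* if it has a finite second moment and finite $H$.

*Proposition A1 ([21]):* $D_\alpha(\mathcal N(g,\sigma^2I)\|\mathcal N(g',\sigma^2I))=\alpha\|g-g'\|^2/(2\sigma^2)$. Uniform bounds on $D_\alpha$ add under adaptive composition.

*Proposition A2 ([10]):* For $\epsilon\le1$, there is a pure $\epsilon$-private local randomizer that maps each vector in the unit ball to an unbiased estimate of norm $O(\sqrt d/\epsilon)$.

*Proposition A3 ([15, Lemma 5]):* Let $q$ have a finite second moment, let $p=q*\mathcal N(0,sI)$, and let $\nu$ be admissible. Then
$$\mathcal W^2(p,\nu)\le\mathcal W^2(q,\nu)+s\big(H(\nu)-H(p)\big).$$

*Proposition A4 ([22]):* If $p=\mathcal N(c,sI)$, then $\mathcal W^2(p,\nu)\le2s\,\mathrm{KL}(\nu\|p)$.

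We also use Khintchine's inequality: a sum of $b$ independent uniform signs has expected absolute value at least $\sqrt{b/2}$.

### B. Proof of Lemma 1

Given the preceding transcript, changing $f_i$ affects only the reports of user $i$, and moves the mean of each by at most $2G$. She sends $m$ reports at age $0$ and at most $2m$ at each later age. By Proposition A1, the divergence through age $W$ is at most
$$2\alpha G^2\Big(\frac m{\sigma_0^2}+\frac{2mW}{\sigma_1^2}\Big)=\frac{\alpha\epsilon^2}2 .$$
She sends at most $2mn$ later reports, which add at most $\alpha\epsilon^2n^2/(4W^2)$. ∎

### C. Proof of Lemma 2

Consider a report of age at most $W$, with law $P=\mathcal N(g,\sigma^2I)$. Let $Q=\mathcal N(0,\sigma^2I)$, which does not depend on the data. Put $\xi=\ln(dP/dQ)$ and $s=\|g\|/\sigma$. Then $\xi\sim\mathcal N(s^2/2,s^2)$ under $P$, and $\xi\sim\mathcal N(-s^2/2,s^2)$ under $Q$. Hence $A=\{|\xi|\le\epsilon/4\}$ satisfies $P(A)=Q(A)$, and
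$$\tilde P=P|_A+Q|_{A^c}$$
is a probability distribution.

The user tracks the sum of $\ln(d\tilde P/dQ)$ over her reports. She samples from $\tilde P$ while this sum lies in $[-\epsilon/4,\epsilon/4]$. Once it leaves that interval, she samples from $Q$ for the rest of her window. For any loss, the product of her report densities is then within a factor $e^{\pm\epsilon/2}$ of the product of the $Q$ densities. This gives pure $(\epsilon,W)$-privacy.

In the unmodified protocol, her values of $s^2$ sum to at most $\epsilon_0^2/4$. The partial sums of $\xi$ are thus a drift of at most $\epsilon_0^2/8\le\epsilon/16$ plus a martingale with conditionally Gaussian increments. By the exponential maximal inequality, they leave $[-\epsilon/8,\epsilon/8]$ with probability at most
$$2\exp\big(-\epsilon^2/(128\epsilon_0^2)\big)=\beta .$$
If no user's partial sums leave this interval, every report lies in its set $A$ and nobody switches to $Q$. The two protocols give such transcripts the same density. A union bound over the $n$ users completes the proof. ∎

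### D. Proof of Lemma 3

In this proof $O(\cdot)$ refers to $m\to\infty$. Its constants depend only on the parameters listed in the lemma. Let $K=nm$, let $p_k$ be the law of $X_k$, and put $R^2=\tau d/\lambda$.

*Step 1: Stability.* The quadratic part of $\phi_k$ has Hessian
$$(\mu/m+a\lambda_{k-1})I=\big(\lambda_k-(1-a)\lambda_{k-1}\big)I .$$
So the deterministic part of (1) is the map
$$\Phi_k(x)=\kappa_kx+\frac{a\lambda c-\nabla\psi_k(x)}{\lambda_k},\qquad\kappa_k=\frac{(1-a)\lambda_{k-1}}{\lambda_k}\in[0,1-a],$$
where $\psi_k$ is the function in (2). It is convex and $O(1/m)$-Lipschitz. Monotonicity of subgradients gives
$$\|\Phi_k(x)-\Phi_k(y)\|^2\le(1-a)\|x-y\|^2+O(m^{-2}).\tag{5}$$
The same inequality holds for the rehearsal map.

Unrolling the recursion shows that $\mathbb E\|X_k\|^2=O(1)$ for $k\le K$. Each $p_k$ has a bounded density, so it is admissible. Since Gaussians maximize entropy for a given second moment, $H(p_K)\ge-O(1)$.

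Write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Applying (5) to two independent copies of $X_{k-1}$ gives
$$\operatorname{Var}X_k\le(1-a)\operatorname{Var}X_{k-1}+2aR^2+O(m^{-2}).$$
As $\operatorname{Var}X_0=R^2$, we obtain
$$\operatorname{Var}X_K\le2R^2+O(1/m).\tag{6}$$

*Step 2: A maximum principle.* For admissible $\nu$ define
$$J_k(\nu)=\frac{\lambda_k}2\mathcal W^2(p_k,\nu)-\nu(U_k)-\tau H(\nu),\qquad J_k^*=\sup_\nu J_k(\nu).$$
Proposition A4 gives $\frac\lambda2\mathcal W^2(p_0,\nu)\le\tau\,\mathrm{KL}(\nu\|p_0)$. Expanding the divergence shows that $J_0^*\le\frac{\tau d}2\ln\frac{2\pi\tau}\lambda$.

By strong convexity of $\phi_k$, for all $x,y$,
$$\frac{\lambda_k}2\|\Phi_k(x)-y\|^2\le(1-a)\frac{\lambda_{k-1}}2\|x-y\|^2+\phi_k(y)-\phi_k(x)+\frac{\|\nabla\phi_k(x)\|^2}{2\lambda_k}.$$
Integrate this over an optimal coupling of $p_{k-1}$ and $\nu$. The last term contributes $O(m^{-2})$, independently of $\nu$. Applying Proposition A3 with $s=2a\tau/\lambda_k$ then gives
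$$\frac{\lambda_k}2\mathcal W^2(p_k,\nu)\le(1-a)\frac{\lambda_{k-1}}2\mathcal W^2(p_{k-1},\nu)+\nu(\phi_k)-p_{k-1}(\phi_k)+a\tau\big(H(\nu)-H(p_k)\big)+O(m^{-2}).$$
Subtract $\nu(U_k)+\tau H(\nu)$ from both sides and use $\phi_k-U_k=-(1-a)U_{k-1}$. The result is
$$J_k(\nu)\le(1-a)J_{k-1}(\nu)+aJ_{k-1}(p_{k-1})-\frac{p_{k-1}(\bar f_t)}m+a\tau\big(H(p_{k-1})-H(p_k)\big)+O(m^{-2}).\tag{7}$$

The current law $p_{k-1}$ is itself an admissible comparator, so the first two terms on the right sum to at most $J_{k-1}^*$. Take the supremum over $\nu$ and sum over $k$. The entropy terms telescope to at most $O(1/m)$. With
$$\mathcal L=\frac1m\sum_{t=1}^n\sum_{j=0}^{m-1}\mathbb E\bar f_t(X_{(t-1)m+j}),$$
we conclude that every admissible $\nu$ satisfies
$$\mathcal L+\frac{\lambda_K}2\mathcal W^2(p_K,\nu)\le\nu(U_K)+\tau H(\nu)+\frac{\tau d}2\ln\frac{2\pi\tau}\lambda+O(1/m).\tag{8}$$

*Step 3: The comparator.* Take $\nu=\mathcal N(u,(r^2/d)I)$ with $r=\min\{R,\ \tau d/(nG)\}$. Since $\lambda_K\le2\lambda$,
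$$\nu(U_K)\le U_K(u)+\lambda r^2+nGr\le U_K(u)+2\tau d .$$
Since $\lambda\tau d=32G^2\Gamma$,
$$\tau H(\nu)+\frac{\tau d}2\ln\frac{2\pi\tau}\lambda=\tau d\Big(\ln\frac Rr-\frac12\Big)\le\tau d\Big(\ln_+\frac n{\sqrt\Gamma}-\frac12\Big).$$
Because $\nu$ has mean $u$, the Cauchy–Schwarz inequality applied to any coupling gives
$$\mathcal W^2(p_K,\nu)\ge\mathbb E\|X_K-u\|^2-2r\sqrt{\operatorname{Var}X_K}.$$
By (6), $\lambda_Kr\sqrt{\operatorname{Var}X_K}\le2\sqrt2\,\tau d+O(m^{-1/2})$. Also $\|c'-u\|\le\|X_K-u\|$. Substituting into (8) yields
$$\mathcal L+\frac{\lambda_K}2\mathbb E\|c'-u\|^2\le\frac\lambda2\|c-u\|^2+\sum_{t=1}^nf_t(u)+\tau d\Big(4.4+\ln_+\frac n{\sqrt\Gamma}\Big)+O(m^{-1/2}).\tag{9}$$

*Step 4: The plays.* To compare marginal laws, couple the rehearsal and the update of round $t$ through the same total noise in (1). Let $\Delta_j$ be their distance after $j$ steps, so $\Delta_0=0$. The two maps differ pointwise by at most $2G/(m\lambda)$. By (5),
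$$\Delta_j\le\sqrt{\Delta_{j-1}^2+\zeta^2}+\frac{2G}{m\lambda}\qquad\text{for some }\zeta=O(1/m).$$
Induction gives $\Delta_j\le\zeta\sqrt j+2Gj/(m\lambda)\le2G/\lambda+O(m^{-1/2})$. The function $f_t\circ\Pi$ is $L$-Lipschitz and is at most $\bar f_t$. Hence
$$\mathbb E\sum_tf_t(x_t)\le\mathcal L+\frac{2LGn}\lambda+O(m^{-1/2}).$$
Combine this with (9), and choose $m$ so that the errors total at most $0.6\,\tau d$. This proves (3). ∎

### E. Proof of Theorem 1

Rescale so that $L=\mu=1$. Then $D\le2$ and $G\le3$. Let $c_n$ be the point handed on after round $n$, and define
$$B(n)=\sup_{u\in\mathcal C}\mathbb E\Big[\sum_{t\le n}\big(f_t(x_t)-f_t(u)\big)+\frac n2\|c_n-u\|^2\Big]\ge Regret(n).$$

*Baseline phase.* We claim that a baseline run for $n$ rounds achieves
$$B(n)=O\big(M+M\ln(1+n/M)\big).\tag{10}$$

If $M=d/\epsilon^2$, run noisy descent on $\nabla\bar f_t$ with step size $1/(t+M)$, and let $c_n=x_{n+1}$. Strong convexity and Proposition A2 give
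$$\mathbb E[f_t(x_t)-f_t(u)]\le\frac{t-1+M}2\mathbb E\|x_t-u\|^2-\frac{t+M}2\mathbb E\|x_{t+1}-u\|^2+\frac{O(M)}{t+M}.$$
Summing over $t$ proves (10).

If $M=W$, let $y_t$ minimize $F_t=\sum_{i\le t}f_i$, with $y_t=0$ for $t\le0$. Play $x_t=y_{t-W-1}$, and let $c_n=y_{n-W}$, which is available at the start of round $n+1$. For $0\le s<t$, adding the strong convexity inequalities of $F_s$ and $F_t$ at their minimizers gives
$$\tfrac{s+t}2\|y_s-y_t\|^2\le(t-s)\|y_s-y_t\|,\qquad\text{so}\qquad\|y_s-y_t\|\le2(t-s)/t .$$
The be-the-leader inequality and strong convexity give
$$\sum_{t\le n}f_t(y_t)\le F_n(y_n)\le F_n(u)-\tfrac n2\|y_n-u\|^2 .$$
Therefore
$$B(n)\le\sum_{t\le n}\frac{2\min\{t,W+1\}}t+nD\|c_n-y_n\|.$$
The last term is at most $4W$, which proves (10).

For $T\le M$, use the trivial bound $2T$. For $M<T\le n_0$, (10) proves the theorem.

*Langevin phase.* Apply Lemma 3 conditionally on the starting point of each epoch, which is valid because the losses are fixed. For $n=2^jn_0$ it gives
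$$B(2n)\le B(n)+6+\frac{288\,\Gamma}n\Big(5+\ln_+\frac n{\sqrt\Gamma}\Big).\tag{11}$$
The same bound on the increase applies to a shortened last epoch. We have $\Gamma/n\le2^{-j}M$ and $n/\sqrt\Gamma\le2^{j+1}\sqrt{N/M}$. So the last terms of (11) sum to $O(M\ln(1+N/M))$. There are $O(\ln T)$ epochs, and the first claim follows.

*Pure privacy.* Take $n_0=\lceil N\ln(eN)\rceil$. In the epoch that starts after round $n=2^jn_0$, use Lemma 2 with $\beta=n^{-3}$. The random variable inside the expectation in (3) has range $O(n)$, so the modification costs $O(1/n)$.

In (11), $\Gamma$ becomes $\Gamma_n=128\,\Gamma\ln(2n^3)$, for which
$$\frac{\Gamma_n}n=O\big((1+j)2^{-j}M\big),\qquad\ln_+\frac n{\sqrt{\Gamma_n}}=O\Big(1+j+\ln\frac NM+\ln\ln(eN)\Big).$$
Summing over $j$ and adding (10) proves the second claim. ∎

### F. Proof of Theorem 2

Here $G=L$. Sum (3) over the at most $T/n+1$ epochs. The distance terms telescope, and $\Gamma(5+\ln n)=O(n)$. Thus
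$$Regret(T)\le\frac{\lambda D^2}2+O\Big(\frac{L^2(T+n)}\lambda\Big)=O\big(LD\sqrt{T+\Gamma\ln(e\Gamma)}\big).$$
Together with the baseline bound $O(LD\sqrt{MT})$ and the trivial bound $LDT$, this proves the first claim.

For pure privacy, use Lemma 2 with $\beta=T^{-2}$ in every epoch, and choose $n$ and $\lambda$ with $\Gamma'=128\,\Gamma\ln(2T^2)$ in place of $\Gamma$. The modification changes the transcript by at most $1/T$ in total variation, so it changes the regret by at most $LD$.

If $T\le(e\Gamma)^2$, then $\Gamma'\ln(e\Gamma')=O(\Gamma\ln^2(e\Gamma))$. Otherwise $\Gamma\le\sqrt T$, and $\Gamma'\ln(e\Gamma')=O(T)$. The regret is therefore $O(LD\sqrt{T+\Gamma\ln^2(e\Gamma)})$. Taking the best of this protocol and the two baselines finishes the proof. ∎

### G. Proof of Lemma 4

Fix $v$, and let $P_v$ be the law of $\pi$. The likelihood of a transcript is a product of factors, each involving the datum of at most one user. So the samples $z_1,\dots,z_s$ remain independent given $\pi$.

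Let $\rho_i$ be the posterior density of $z_i$ with respect to $Q_v$. Then
$$\mathbb E\|\rho_i-1\|_{L^2(Q_v)}^2=\mathbb E_{z\sim Q_v}\,\chi^2\big(P_v(\cdot\mid z_i=z)\,\big\|\,P_v\big)\le e^{\epsilon^2}-1\le2\epsilon^2.\tag{12}$$
For the first inequality, write the two laws as mixtures, with the same weights, of transcript laws on neighboring inputs. Then use joint convexity of $\chi^2$ and the bound $D_2\le\epsilon^2$.

Let $v^j$ be $v$ with coordinate $j$ flipped, and put $\varphi_j=dQ_{v^j}/dQ_v-1$. These functions have mean zero and are orthogonal in $L^2(Q_v)$. They satisfy
$$\varphi_j\ge-\tfrac23,\qquad\|\varphi_j\|^2=\frac{4\theta^2}{1-\theta^2}\le\frac{16}3\theta^2 .$$
Set $a_{ij}=\mathbb E[\varphi_j(z_i)\mid\pi]=\langle\varphi_j,\rho_i-1\rangle$. Conditional independence gives
$$\frac{dP_{v^j}}{dP_v}=\prod_i(1+a_{ij}).$$
We have $\mathbb Ea_{ij}=0$, and $-\ln(1+x)\le-x+x^2$ for $x\ge-2/3$. By Bessel's inequality and (12),
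$$\sum_j\mathrm{KL}(P_v\|P_{v^j})\le\sum_{i,j}\mathbb Ea_{ij}^2\le\frac{32}3s\theta^2\epsilon^2 .$$

Now let $v$ be uniform, and let $P_\pm$ be the law of $\pi$ given $v_j=\pm1$. Then
$$\mathbb E\big(\mathbb E[v_j\mid\pi]\big)^2=\frac12\int\frac{(P_+-P_-)^2}{P_++P_-}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\mathbb E_v\mathrm{KL}(P_v\|P_{v^j}).$$
The last step uses that this Hellinger integral is at most the KL divergence in either direction, followed by convexity of KL. Summing over $j$ proves the lemma. ∎

### H. Proof of Lemma 5

Condition on all data before the current block. When $x_t$ is played, fewer than $w\le W$ users of that block have spoken, and none of them has expired. Given $v$, the vector $g_t$ is independent of the transcript $\pi$ so far. Thus $\bar g_t=\theta\,\mathbb E[v\mid\pi]/\sqrt d$, and Lemma 4 gives
$$\mathbb E\|\bar g_t\|^2\le\frac{11w\theta^4\epsilon^2}d\le\frac{11V}{100n}\le\frac V{9n}.$$

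Next, $\mathbb E\|S\|\ge\mathbb E\|S\|_1/\sqrt d=\mathbb E|\sum_tz_{t,1}|$. Given the hidden vectors, the mean of this sum is $\theta w$ times a sum of $n/w$ uniform signs. Jensen's and Khintchine's inequalities give the lower bound $\sqrt{nV/2}$. For a plain segment, Khintchine's inequality gives $\sqrt{n/2}$ directly.

Finally, $\mathbb E\|S\|^2=n+n(w-1)\theta^2$, which lies in the stated range. ∎

### I. Proof of Theorem 3

Both constructions draw the losses independently of the protocol's execution. It therefore suffices to bound the regret averaged over the draw.

*Part (b).* Let $n$ be the largest power of two not exceeding $T$. Use $f_t(x)=L\langle g_t,x\rangle$ on one segment of length $n$, and zero losses afterwards. The expected regret is at least
$$\frac{LD}2\Big(\mathbb E\|S\|-\sum_t\mathbb E\|\bar g_t\|\Big).$$
For a plain segment this is $\Omega(LD\sqrt T)$. For a biased segment it is at least $\frac{LD}2\big(\frac1{\sqrt2}-\frac13\big)\sqrt{nV}$. By (4), $nV=\Omega(\min\{T^2,MT,MN\})$. The larger of the two bounds proves (b).

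*Part (a).* Rescale so that $L=\mu=1$, and put $\gamma=1/9$. Let $f_1=\frac12\|\cdot\|^2$ and $c_1=0$. Let $n_1$ be the largest power of two not exceeding $\min\{M,T/2\}$.

For $n=1,2,4,\dots$ with $2n\le T$, rounds $n+1,\dots,2n$ use
$$f_t(x)=\gamma\langle g_t,x-c_n\rangle+\tfrac12\|x-c_n\|^2 .$$
Call this epoch *active* if $\|c_n\|\le1/6$. In an active epoch the $g_t$ form a fresh segment, which is plain for $n<n_1$ and biased for $n\ge n_1$. Denote its parameter by $V_n$. In an inactive epoch, $g_t=0$. In either case set
$$c_{2n}=c_n-\frac{\gamma S}{2n}.$$
Any remaining rounds use $g_t=0$ and the last center.

Centers move by at most $\gamma/2$, so they stay in the ball of radius $1/3$, and every loss is $1$-Lipschitz there. By induction,
$$F_n=\sum_{t\le n}f_t=\min F_n+\tfrac n2\|\cdot-c_n\|^2,\qquad\min F_{2n}=\min F_n-\frac{\gamma^2\|S\|^2}{4n}.$$

Completing the square shows that the learner's expected loss in round $t$ is at least $-\gamma^2\mathbb E\|\bar g_t\|^2/2$. By Lemma 5, conditionally on the earlier data, an active epoch increases the expected regret by at least
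$$\gamma^2\Big(\frac{\max\{1,V_n\}}4-\frac{V_n}{18}\Big)\ge\frac{\gamma^2}{12}(1+V_n).$$
All other rounds contribute a nonnegative amount.

We next show that each epoch is active with probability at least $1/2$. An epoch with $n>n_1$ exists only if $n_1>M/2$, so (4) gives $\sum_nV_n/n\le3/4$. The centers form a martingale, and hence for every epoch $n$,
$$\mathbb E\|c_n\|^2\le\frac{\gamma^2}4\sum_{n'}\frac{1+V_{n'}}{n'}\le\gamma^2,$$
where $n'$ ranges over the epochs. By Markov's inequality, an epoch is inactive with probability at most $36\gamma^2<1/2$.

The expected regret is therefore $\Omega(\ln T+\sum_nV_n)$. By (4), every epoch with $n_1\le n\le\min\{N,T/2\}$ has $V_n\ge n_1/200$.

- If $T/2\le M$, the epoch $n=n_1$ alone contributes $\Omega(T)$.
- Otherwise $n_1>M/2$, and there are at least $1+\lfloor\log_2(\min\{N,T/2\}/M)\rfloor$ such epochs.

In both cases $\sum_nV_n=\Omega\big(M\ln(1+\min\{T,N\}/M)\big)$. ∎
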